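# A Sharp Particle Threshold for the Sequential Ensemble Transform on Bimodal Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential Ensemble Transform (SET) of Myers, Thiery, Wang and Bui-Thanh replaces the resampling step of Sequential Monte Carlo (SMC) by optimal transport. It is consistent, and has been observed to depend less than SMC on the mutation kernel. We construct bimodal inverse problems, in fixed dimension $d$ and with noise level $\sigma\to0$, on which SET needs far more particles than SMC. Both methods choose their temperatures by the effective sample size and use a kernel that samples each mode exactly. SMC recovers the weights of the modes with $N\gg\log^2(1/\sigma)$ particles, and SET recovers them with $N\gg\sigma^{-(d-1)/2}$. For $\log^2(1/\sigma)\ll N\ll\sigma^{-(d-1)/2}$, we prove that SET wrongly returns nearly equal weights in two regimes. The first is any $d\ge4$ with an effective sample size threshold close to one. The second is any fixed threshold, with $d$ large and the boundary between the basins close to the heavier mode. In both regimes the exponent $(d-1)/2$ is therefore sharp, and SET fails at sample sizes for which importance sampling from the prior succeeds.

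## 1 Introduction

Precise observations do not always identify an unknown parameter. If the forward map of an inverse problem ignores some directions and is not injective in others, the Bayesian posterior concentrates near several thin sheets. Local Markov chains can explore one sheet, but they are very slow to discover how the probability is divided among the sheets.

Sequential Monte Carlo (SMC) samplers [8] address this difficulty by tempering. Mutation explores each mode, while re-weighting and resampling adjust the number of particles it contains. Error bounds that rely on mixing within modes are given in [15, 13].

The Sequential Ensemble Transform (SET) [14] replaces resampling by the transform of Reich [16]. It computes an optimal coupling between the unweighted and weighted ensembles, then moves each particle to the barycentre of its destinations. Myers et al. prove consistency for a fixed problem and a fixed sequence of temperatures. Their experiments suggest that SET tolerates weak mutation kernels better than SMC, which their theory leaves unexplained. One may thus hope to strengthen consistency into a guarantee at least as good as those for SMC.

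The quantitative results known to us are upper bounds. Corenflos et al. [6] and Deb, Ghosal and Sen [7] control barycentric projections when the optimal map is Lipschitz. Carlier, Delalande and Mérigot [5] prove stability of push-forwards without this regularity, and Li, Meng and Liu [12] bound the error of a different scheme that also optimises the support. It is well known that the transform underestimates the spread of an ensemble [1]. These works do not decide whether good local mutation repairs the error.

We show that even exact local sampling need not repair it, and we find the number of particles that is then required. The example has two modes of thickness $\sigma$ in dimension $d$. The following sample sizes suffice to recover their weights as $\sigma\to0$.

| Method | Sufficient number of particles |
|---|---|
| SMC (Proposition 4) | $N\gg\log^2(1/\sigma)$ |
| Importance sampling from the prior (Section 2) | $N\gg\sigma^{-1}$ |
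| SET (Theorem 11) | $N\gg\sigma^{-(d-1)/2}$ |

Our main result, Theorem 12, is a matching lower bound for the last line. When $\log^2(1/\sigma)\ll N\ll\sigma^{-(d-1)/2}$, SET leaves about half of its particles in each mode, although the true weights can be fixed as unequal as we like. This holds for every $d\geq4$ if the tempering is slow enough. It also holds for any effective sample size threshold, including the value $1/2$ used in [14], if $d$ is large and the basin boundary is close to the heavier mode.

The threshold comes from comparing two costs. Particles in one mode differ by about $\sigma$ in their cost of reaching the other mode. Passing mass to a neighbour within a mode costs about $N^{-2/(d-1)}$. If the first quantity dominates, the coupling routes the crossing mass through the best placed particles, and these cross entirely. If the second dominates, many particles each send a share of their mass across. They move only part of the way, and mutation brings them back.

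Section 2 introduces the inverse problem. Section 3 studies the operations common to both algorithms. Section 4 analyses one transport step, and Section 5 proves the results for SET. Section 6 discusses their scope.

### Notations and conventions

We write $\mu(\varphi)=\int\varphi\,d\mu$, $[x]_+=\max(x,0)$, and $\delta(u)$ for the unit mass at $u$. Unless indicated otherwise, limits are taken as $\sigma\to0$, with $N=N(\sigma)$ and all other parameters fixed. The relation $A\ll B$ means $A/B\to0$. Positive constants $c,C$ may change from line to line and never depend on $\sigma$, $N$ or the temperature.

## 2 Problem Statement

Let $d=m+1\ge2$, and let $D=[0,m^{-1/2}]^m$, a cube of diameter one. The unknown is $u=(x,y)\in\mathcal X=[-2,2]\times D$, with uniform prior $\mu_0$. The forward map is $u\mapsto(g(x),x)$, the data are $(0,1)$, and the noise is Gaussian with covariance $\operatorname{diag}(\sigma^2,2/a)$, where $a>0$. The tempered distributions are

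$$
\frac{d\mu_\tau}{d\mu_0}\propto e^{\tau V},\qquad V(x)=-\frac{g(x)^2}{2\sigma^2}-\frac a4(x-1)^2,\qquad 0\le\tau\le1,
$$

and $\mu_1$ is the posterior. A function $b$ will describe the basins of the mutation kernel. The following conditions hold throughout.

**Assumption 1.**

1. The function $g\in C^2([-2,2])$ vanishes exactly at $\pm1$, and $|g'(\pm1)|=1$.
2. The function $b:[-2,2]\to[0,1]$ is Lipschitz. For some $-1<z_-<z_+<1$, it equals $0$ on $[-2,z_-]$ and $1$ on $[z_+,2]$.
3. The number of particles satisfies $N\gg\log^2(1/\sigma)$.

The simplest example is $g(x)=(x^2-1)/2$, with $[z_-,z_+]$ a short interval around zero. Other choices of $g$ put the top of the barrier between the modes at any prescribed point of $(-1,1)$.

Set $\beta=1+\tau/\sigma^2$. For a fixed Lipschitz function $\varphi$, Laplace's method gives, uniformly in $\tau$ and $\sigma$,

$$
\int_{-2}^2\varphi\,e^{\tau V}dx=\sqrt{2\pi/\beta}\,\Big\{\varphi(1)+e^{-a\tau}\varphi(-1)+O(\beta^{-1/2})\Big\}.\tag{1}
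$$

Hence the posterior probability of $\{x>0\}$ tends to

$$
p_\star=\frac1{1+e^{-a}}\in(1/2,1).
$$

We denote by $\widehat p$ the fraction of an algorithm's final particles that lie in $\{x>0\}$.

For test functions bounded by one, self-normalised importance sampling from the prior has mean squared error at most $4N^{-1}\mu_0((d\mu_1/d\mu_0)^2)$ [2, Theorem 2.1]. By (1), this is at most $C/(N\sigma)$.

## 3 Particle Methods

Both algorithms start from $\tau_0=0$ and independent prior samples $u_{0,i}$. Given particles $u_{k,i}=(x_{k,i},y_{k,i})$, step $k$ has three parts.

1. Choose $\tau_{k+1}$. Compute weights $w_i\propto\Psi_k(x_{k,i})$, where $\Psi_k=e^{(\tau_{k+1}-\tau_k)V}$, normalised so that $\sum_iw_i=N$.
2. Produce equally weighted particles $\widetilde u_{k+1,i}$, by resampling for SMC or by the transform of Section 4 for SET.
3. Mutate these independently with a $\mu_{\tau_{k+1}}$-invariant kernel to obtain $u_{k+1,i}$.

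The run ends at the index $K$ for which $\tau_K=1$. We write $\beta_k=1+\tau_k/\sigma^2$.

### 3.1 Mutation

Put $b_+=b$ and $b_-=1-b$, and define

$$
\nu_\tau^\pm=\frac{b_\pm\,\mu_\tau}{\mu_\tau(b_\pm)},\qquad M_\tau(u,\cdot)=b_+(x)\,\nu^+_\tau+b_-(x)\,\nu^-_\tau .
$$

The kernel $M_\tau$ selects the basin of the current point and returns an exact sample from it. It models a local chain run to equilibrium within its mode.

This kernel is Feller and $\mu_\tau$-reversible. The optimal map between two tempered distributions is $(x,y)\mapsto(T(x),y)$ with $T$ continuous and increasing. Thus the hypotheses of the consistency theorem in [14] hold for each fixed $\sigma$ and each fixed sequence of temperatures.

On the support of $b_\pm$, the quantities $|g(x)|$ and $|x\mp1|$ are comparable. Consequently $\int b_\pm e^{\tau V}dx$ is comparable to $\beta^{-1/2}$, and

$$
\frac{d\nu_\tau^\pm}{d\mu_0}\le C\sqrt\beta\,e^{-c\beta(x\mp1)^2},\qquad c\le\mu_\tau(b)\le1-c.\tag{2}
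$$

In particular, rejection sampling implements $M_\tau$ with a bounded expected number of forward evaluations.

We follow the algorithms through the single quantity

$$
q_k=\frac1N\sum_ib(\widetilde x_{k,i}),\qquad q_0=\mu_0(b).
$$

Let $\mathbb E_k$ denote expectation given everything that precedes the drawing of the $u_{k,i}$. Under this conditioning the $u_{k,i}$ are independent, each has a law that is a mixture of $\nu^\pm_{\tau_k}$, and their average law is

$$
\bar\nu_k=q_k\nu^+_{\tau_k}+(1-q_k)\nu^-_{\tau_k}.
$$

The $y_{k,i}$ are independent and uniform on $D$, and independent of all the $x_{k,j}$. By (2), $\mathbb E|\widehat p-q_K|\to0$, so it suffices to study $q_K$.

### 3.2 Adaptive tempering

We use the rule of [14]. For a fixed $\xi\in(0,1)$, the temperature increases until the effective sample size $N/\sum_iw_i^2$ falls to $\xi$, or until the temperature reaches one. Define

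$$
t_k=\beta_{k+1}/\beta_k-1,\qquad Z=-\beta_k\sigma^2V\ge0,
$$

so that $\Psi_k=e^{-t_kZ}$. Also set

$$
h_0=\frac{\log(1/\xi)}{2a+2},\qquad h=\frac{2\sqrt{1-\xi^2}}{1-\sqrt{1-\xi^2}}.
$$

**Lemma 2.** *For either algorithm, with probability tending to one, $c\le t_k\le C$ at every step, and $h_0\le t_k\le h$ at every step with $\tau_k\ge\sigma$. The lower bounds are waived at the last step.*

*Proof.* By (2), every moment of $Z$ under $\nu^\pm_{\tau_k}$ is bounded uniformly. Consider

$$
e(t)=\bar\nu_k(e^{-tZ})^2/\bar\nu_k(e^{-2tZ}).
$$

This function and its empirical version are non-increasing, since logarithms of Laplace transforms are convex. Jensen's inequality gives $e(t)\ge e^{-2t\bar\nu_k(Z)}$.

Take any sequence of parameters $(\sigma,\tau_k,q_k)$ with $\sigma\to0$. Along a subsequence, $Z$ converges in law to a variable $Z_\infty$ of one of two types.

- If $\beta_k\to\beta_\infty<\infty$, then $Z_\infty=\beta_\infty g(X)^2/2$, where $X$ has a density that is positive near $1$ or near $-1$.
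- If $\beta_k\to\infty$, then $Z_\infty=G^2/2+a\tau_\infty B$. Here $G$ is standard Gaussian, $B$ is an independent Bernoulli variable, and $\tau_\infty\in[0,1]$.

In neither case does $Z_\infty$ have an atom at its essential infimum $z$. Splitting at $z+s$ and using Cauchy–Schwarz shows that its effective sample size has upper limit at most $\mathbb P(Z_\infty\le z+s)$ as $t\to\infty$, for every $s>0$. That limit is therefore zero. By monotonicity and extraction of subsequences, there is a constant $C$ such that $e(C)\le\xi/2$ for all small $\sigma$, uniformly in $\tau_k,q_k$. Jensen's bound gives a constant $c$ with $e(c)\ge(1+\xi)/2$.

If $\tau_k\ge\sigma$, only the second type occurs. Uniformly in this range,

$$
\bar\nu_k(Z)\le a+\tfrac12+o(1),\qquad e(h)\le\frac{\sqrt{1+2h}}{1+h}+o(1).\tag{3}
$$

The definitions of $h_0$ and $h$ now give $e(h_0)>\xi>e(h)$, with fixed margins.

Consider the algorithm in which the increment is clipped to the asserted intervals before the temperature is capped at one. It makes at most $C\log(1/\sigma)$ steps. By Hoeffding's inequality at the endpoints of these intervals, clipping is active at a given step with conditional probability at most $Ce^{-cN}$. A union bound finishes the proof. ∎

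All our conclusions concern limits of expectations of bounded variables, so we work with the clipped rule from now on. Then $K\le C\log(1/\sigma)$, and $\beta_0,\dots,\beta_{K-1}$ increase at least geometrically.

### 3.3 Re-weighting and resampling

Let $r_k=N^{-1}\sum_iw_i\,b(x_{k,i})$, and define

$$
F_k(q)=\frac{q\,\nu^+_{\tau_k}(\Psi_kb)+(1-q)\,\nu^-_{\tau_k}(\Psi_kb)}{q\,\nu^+_{\tau_k}(\Psi_k)+(1-q)\,\nu^-_{\tau_k}(\Psi_k)}.
$$

Equation (1) gives, uniformly in $q\in[0,1]$,

$$
F_k(q)=\frac{q}{q+(1-q)e^{-a(\tau_{k+1}-\tau_k)}}+O(\beta_k^{-1/2}).\tag{4}
$$

**Lemma 3.** *We have $\mathbb E_k|r_k-F_k(q_k)|\le CN^{-1/2}$. Moreover, on every run and for every $n\le K$,*

$$
|q_n-\mu_{\tau_n}(b)|\le C\sum_{k<n}|q_{k+1}-F_k(q_k)|.\tag{5}
$$

*Proof.* For $\varphi\in\{1,b\}$, let $S(t)$ be the empirical mean of $\varphi e^{-tZ}$ minus $\bar\nu_k(\varphi e^{-tZ})$. Both $S(t)$ and $S'(t)$ are conditionally centred, with variance $O(1/N)$. Therefore

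$$
\mathbb E_k\sup_{t\le C}|S(t)|\le \mathbb E_k|S(0)|+\int_0^C\mathbb E_k|S'(t)|\,dt=O(N^{-1/2}).
$$

The first claim follows because $r_k\in[0,1]$ and $\bar\nu_k(e^{-tZ})\ge c$ for $t\le C$.

For the second, observe that $F_k(\mu_{\tau_k}(b))=\mu_{\tau_{k+1}}(b)$. In the coordinate $s=\log(q/(1-q))$, the map $F_k$ has the form

$$
s\mapsto\log(Ae^s+B)-\log(A'e^s+B')
$$

with non-negative coefficients. It is thus 1-Lipschitz. By (2), the exact values $\mu_{\tau_k}(b)$ stay in a compact subset of $(0,1)$, near which the change of coordinate is bi-Lipschitz. Induction proves (5) when its sum is below a small constant. Otherwise (5) holds after increasing $C$. ∎

**Proposition 4.** *Under Assumption 1, SMC with multinomial or stratified resampling satisfies $\mathbb E|\widehat p-p_\star|\to0$.*

*Proof.* The resampled particles are conditionally independent, and their average law is the weighted ensemble. Hence $\mathbb E_k|q_{k+1}-r_k|\le N^{-1/2}$. Lemma 3 gives $\mathbb E|q_K-\mu_1(b)|\le C\log(1/\sigma)/\sqrt N$, and $\mu_1(b)\to p_\star$ by (1). ∎

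## 4 Optimal Transport

We now consider one step and omit its index. A *plan* is a non-negative matrix $P$ with row sums $1$ and column sums $w_j$. The transform selects a plan minimising $\sum_{i,j}P_{ij}|u_i-u_j|^2$ and returns

$$
\widetilde u_i=\sum_jP_{ij}u_j.
$$

Thus $P$ is $N$ times the coupling matrix of [14]. Any measurable choice among minimisers is allowed.

### 4.1 Ensembles with bounded density

Let $\Delta_i=\max\{x_j-x_l:P_{ij}>0,\ P_{il}>0\}$ measure the spread of row $i$. To bound it we combine two classical ideas. Singular points of a convex function lie on graphs of differences of convex functions [18], and metric entropy limits the number of random points on a regular surface [3].

We use Bronshtein's theorem [4]: convex functions on $D$ with fixed bounds on their values and Lipschitz constants admit, for $\varepsilon\le1$, a uniform $\varepsilon$-net of size at most $\exp(C\varepsilon^{-m/2})$.

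**Proposition 5.** *Let $u_1,\dots,u_N$ be independent, with densities at most $R$ relative to $\mu_0$. For any weights, possibly depending on the particles,*

$$
\mathbb E\,\frac1N\sum_i\Delta_i\le C\,(R^{m/2}/N)^{1/d},
$$

*where $C$ depends only on $d$.*

*Proof.* We may assume $N\ge2$. Linear programming duality provides a function $\phi(u)=\max_j\{\langle u,u_j\rangle-\psi_j\}$ such that $j$ attains the maximum at $u_i$ whenever $P_{ij}>0$. Put

$$
\Phi_\lambda(y)=\inf_{x\in\mathbb R}\{\phi(x,y)-\lambda x\}.
$$

If this function is finite at one point, it is convex and 1-Lipschitz, since $|y_j|\le1$.

Fix $0<v\le2$ and $\lambda$. Suppose that row $i$ charges indices $l,j$ with $x_l\le\lambda<\lambda+v\le x_j$. Then $\lambda$ and $\lambda+v$ are subgradients of $\phi(\cdot,y_i)$ at $x_i$. Both infima are attained at $x_i$, so

$$
vx_i=\Phi_\lambda(y_i)-\Phi_{\lambda+v}(y_i).
$$

If such a row exists, subtracting $\Phi_{\lambda+v}(0)$ from both functions makes them bounded by $6$ on $D$. By Bronshtein's theorem, all these particles lie together in one of $\exp(C\varepsilon^{-m/2})$ deterministic sets of the form $\{|vx-\Phi(y)+\Phi'(y)|\le2\varepsilon\}$.

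Each such set $A$ has $\mu_0(A)\le\varepsilon/v$. Its particle count $n_A$ therefore satisfies $\mathbb Ee^{n_A}\le e^{2NR\varepsilon/v}$, and

$$
\mathbb E\max_An_A\le\log\sum_A\mathbb Ee^{n_A}\le C\varepsilon^{-m/2}+2NR\varepsilon/v.
$$

For $\varepsilon=(v/(NR))^{2/(m+2)}$ this is at most $C(NR/v)^{m/(m+2)}$.

A row with $\Delta_i\ge2v$ spans one of at most $4/v$ grid intervals of length $v$. With $v_0=(R^{m/2}/N)^{1/d}$, we obtain

$$
\mathbb E\,\frac1N\#\{i:\Delta_i\ge2v\}\le\min\big\{1,\ C(v_0/v)^{2d/(d+1)}\big\}.
$$

Since $2d/(d+1)>1$, integration over $v$ proves the claim. ∎

### 4.2 Thin modes

Set $\kappa=\frac14\min(1,1+z_-,1-z_+)$ and $\theta_\star=(1+z_-)/4$. The rest of this section concerns the following situation.

**Assumption 6.** The coordinates $x_i$ and the weights $w_i$ are deterministic, and $|x_i-s_i|\le\kappa$ for signs $s_i\in\{-1,1\}$. The $y_i$ are independent and uniform on $D$.

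Define

$$
\theta_i=\sum_{j:\,s_j\ne s_i}P_{ij},\qquad f=\frac1N\sum_{i:\,s_i=1}(w_i-1),\qquad J=\frac1N\#\{i:s_i=-1,\ \widetilde x_i>z_-\}.
$$

Here $\theta_i$ is the part of row $i$ that crosses between modes. The quantity $f$ is the mass that the positive mode should gain, and $J$ is the fraction of particles that leave the negative basin.

Define the spacing $\ell$ by $\operatorname{vol}(D)=N\ell^m$, so that $\ell^2=N^{-2/m}/m$. The cost in the $y$ coordinates and the relative thickness of the modes are

$$
\mathcal C(P)=\sum_{i,j}P_{ij}|y_i-y_j|^2,\qquad \Lambda=\frac{10}{N\ell^2}\sum_i(1+w_i)|x_i-s_i|.
$$

For non-negative vectors $\alpha,\alpha'$ of equal mass, let $W(\alpha,\alpha')$ be the optimal quadratic cost between $\sum_i\alpha_i\delta(y_i)$ and $\sum_i\alpha_i'\delta(y_i)$.

**Lemma 7.** *Under Assumption 6, an optimal plan moves mass between the modes in one direction only, and*

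$$
J\le\frac{[f]_+}{\theta_\star},\qquad \Big|\frac1N\sum_i\big(b(\widetilde x_i)-b(x_i)\big)\Big|\le J+\frac{[-f]_+}{\kappa}.\tag{6}
$$

*Every index counted by $J$ has $\theta_i>\theta_\star$. There are also deterministic decompositions $[1-w]_+=\sum_{r=1}^3\alpha^{(r)}$ and $[w-1]_+=\sum_{r=1}^3\alpha'^{(r)}$ into non-negative vectors, with equal masses in each pair, such that*

$$
\mathcal C(P)\le\sum_{r=1}^3W(\alpha^{(r)},\alpha'^{(r)})+\Lambda N\ell^2.\tag{7}
$$

*Proof.* If $P_{ij}$ and $P_{i'j'}$ are positive, optimality requires $\langle u_i-u_{i'},u_j-u_{j'}\rangle\ge0$. For crossings in opposite directions, this product is at most $-(3/2)^2+1<0$. So only one direction is used. It is determined by the sign of $f$, and $\sum_i\theta_i=N|f|$.

We have $b(x_i)=\mathbf 1_{\{s_i=1\}}$ and

$$
|\widetilde x_i-s_i(1-2\theta_i)|\le\kappa.\tag{8}
$$

If $s_i=-1$ and $\widetilde x_i>z_-$, this forces $\theta_i>\theta_\star$. If $s_i=1$ and $\widetilde x_i<z_+$, it forces $\theta_i>\kappa$. This proves (6).

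For (7), suppose $f\ge0$, the other case being symmetric. Build a plan $P'$ that keeps mass $\min(1,w_i)$ at particle $i$. The remaining supply is $[1-w]_+$ and the remaining demand is $[w-1]_+$. Form three pairs:

1. all supply in the positive mode, with a proportional share of the demand there;
2. all demand in the negative mode, with a proportional share of the supply there;
3. the supply left in the negative mode, with the demand left in the positive mode.

Transport each pair optimally for the cost $|y_i-y_j|^2$.

Both $P$ and $P'$ cross in one direction only, so both have total cost $4N|f|$ for the cost function $(s_i-s_j)^2$. Moreover,

$$
\big|(x_i-x_j)^2-(s_i-s_j)^2\big|\le5\big(|x_i-s_i|+|x_j-s_j|\big).
$$

Comparing the full costs of $P$ and $P'$ yields (7). ∎

### 4.3 Nearly equal weights

If the weights differ from one by about $\omega$, the required transfer $f$ can be of order $\omega$. We show that, for thin modes, the fraction of particles that actually leave is of smaller order. The proof uses the path metric of Euclidean first-passage percolation [11].

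It also uses the following matching estimate; see [10]. For $m\ge3$, the expected optimal quadratic cost between $n$ independent uniform points of $D$, each of unit mass, and the uniform measure of mass $n$ is at most $C_mn^{1-2/m}$.

**Proposition 8.** *Let Assumption 6 hold with $m\ge3$. Put $\gamma=1/(2m+1)$ and $\omega^4=N^{-1}\sum_i|w_i-1|^4$. Then*

$$
\mathbb EJ\le C(\omega^{1+\gamma}+\Lambda),
$$

*where $C$ depends only on $m$ and $z_-$.*

*Proof.* We may assume $f\ge0$ and $0<\omega\le1$.

*The optimal cost is small.* For a deterministic vector $0\le\alpha\le|w-1|$, write

$$
\sum_i\alpha_i\delta(y_i)=\int_0^\infty\sum_{i:\,\alpha_i>t}\delta(y_i)\,dt.
$$

The inner sum has at most $N\min(1,\omega^4/t^4)$ terms. Transporting each layer to the uniform measure of the same mass has total expected cost at most

$$
CN^{1-2/m}\int_0^\infty\min(1,\omega^4/t^4)^{1-2/m}dt\le C\omega N\ell^2,
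$$

since $4(1-2/m)>1$. The Wasserstein triangle inequality and (7) give

$$
\mathbb E\,\mathcal C(P)\le(C\omega+\Lambda)N\ell^2.\tag{9}
$$

*Concentrating the crossing mass is expensive.* Let $\mathsf d(i,j)$ be the minimum of $\ell^{-2}\sum_r|y_{i_{r+1}}-y_{i_r}|^2$ over chains of indices from $i$ to $j$. Fix $T\ge1$, and call $i$ *quiet* if

$$
\sum_{j:\,\mathsf d(i,j)<T}|w_j-1|\le\theta_\star/2.
$$

Let $S$ be the set of quiet indices counted by $J$, and put $\varphi_j=[T-\mathsf d(j,S)]_+$. Then $|\varphi_i-\varphi_j|\le|y_i-y_j|^2/\ell^2$.

No mass enters $I=\{i:s_i=-1\}$ from its complement. The marginal constraints therefore give

$$
\sum_{i\in I}\varphi_i\theta_i=\sum_{i\in I}\varphi_i(1-w_i)+\sum_{i,j\in I}P_{ij}(\varphi_j-\varphi_i).
$$

The left side is at least $T\theta_\star|S|$. By quietness, the first term on the right is at most $T\theta_\star|S|/2$. The second is at most $\mathcal C(P)/\ell^2$. With (9), this shows

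$$
\mathbb E|S|/N\le C(\omega+\Lambda)/T.\tag{10}
$$

*Most indices are quiet.* For every $y$, we have $N\,\mathbb Ee^{-9|y_j-y|^2/\ell^2}\le(\pi/9)^{m/2}\le e^{-1}$. The expected number of self-avoiding chains from $i$ with $n$ steps and cost below $T$ is thus at most $e^{9T-n}$.

Take $n=\lceil10T\rceil$. Outside an event of probability at most $e^{-T}$, every self-avoiding chain from $i$ of cost below $T$ has at most $10T$ steps. By Cauchy–Schwarz it then ends within Euclidean distance $4T\ell$ of $y_i$.

Given $y_i$, the other points fall in that ball independently, each with probability at most $CT^m/N$. Hence

$$
\mathbb E\Big(\sum_{j:\,|y_j-y_i|\le4T\ell}|w_j-1|\Big)^2\le2|w_i-1|^2+CT^{2m}\omega^2.
$$

By Markov's inequality, the expected fraction of indices that are not quiet is at most $e^{-T}+CT^{2m}\omega^2$. Add this to (10) and choose $T=\omega^{-\gamma}$. ∎

### 4.4 Bounded weights in high dimension

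When the weights are not close to one, we need the leading constant of the matching cost. Let $\rho_m$ be the radius of the ball of unit volume in $\mathbb R^m$. It satisfies $\rho_m^2\ge m/(2\pi e)\ge m/18$. The next lemma is a quadratic counterpart of a theorem of Talagrand [17] for the distance cost. Its last step is the usual dyadic construction, as in [9].

**Lemma 9.** *There are positive numbers $\varepsilon_m\to0$ with the following property. For $m\ge6$ and $n\ge n_0(m)$, take two independent samples of $n$ uniform points in a cube of volume $n$ in $\mathbb R^m$. The expected optimal quadratic cost between their counting measures is at most $(1+\varepsilon_m)\rho_m^2n$.*

*Proof.* Constants in this proof are absolute. Call the samples $(X_i)$ and $(Y_j)$. Put $r=m^{1/m}\rho_m$, so that a ball of radius $r$ has volume $m$. Join $X_i$ to $Y_j$ if their distance is at most $r$, and send along this edge the mass

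$$
\Pi_{ij}=1/\max(m,\deg X_i,\deg Y_j).
$$

No point sends or receives more than one unit, and the cost is at most $nr^2$.

As $n\to\infty$, the expected number of edges is $(1-o(1))nm$. Given the endpoints of an edge, each degree minus one is binomial with mean at most $m$. The conditional mean of the denominator is therefore at most $m+1+2\sqrt m$. By Jensen's inequality, the expected unmatched mass of either sample is at most $3n/\sqrt m$ for large $n$.

The difference between the two unmatched measures is

$$
\zeta=\sum_i\delta(X_i)-\sum_j\delta(Y_j)-\sum_{i,j}\Pi_{ij}\big(\delta(X_i)-\delta(Y_j)\big).
$$

Let $Q$ be a cube of side $L\ge12$. Exchanging the samples shows that $\mathbb E\zeta(Q)=0$.

Deleting a point removes edges of total mass at most one. At each of its neighbours, it changes the other edge masses by at most $1/m$ in total. Thus $\zeta(Q)$ changes by at most $2+\deg/m$, whose second moment given the deleted point is at most $10$. There is no change unless that point is within distance $2r$ of $Q$. This region lies in a ball of radius $L\sqrt m/2+2r\le3L\rho_m$, so its volume is at most $(3L)^m$. The Efron–Stein inequality gives

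$$
\mathbb E\,\zeta(Q)^2\le20(3L)^m.
$$

Consequently $\sum_Q\mathbb E|\zeta(Q)|\le5n(3/L)^{m/2}$ over a partition into cubes of side $L$.

Take the dyadic partition with side $L_0\in[12,24)$. Match as much remaining mass as possible inside its cubes, then inside their parents, and so on. The expected additional cost is at most

$$
mL_0^2\,\frac{3n}{\sqrt m}+\sum_{L=L_0,2L_0,\dots}4mL^2\cdot5n(3/L)^{m/2}\le Cmn\,(m^{-1/2}+2^{-m}).
$$

Since $m\le18\rho_m^2$ and $m^{2/m}\to1$, the lemma follows. ∎

We deduce that the plan keeps in place almost all the mass that it can.

**Proposition 10.** *For each $H\ge1$ there are numbers $\varepsilon(m,H)$, tending to zero as $m\to\infty$, with the following property. Let Assumption 6 hold with $m\ge6$, $\max_iw_i\le H$ and $N\ge N_0(m,H)$. If $z_-\ge1-\eta$ for some $\eta\in(0,1/2)$, then*

$$
\mathbb EJ\le\frac1N\#\{i:w_i<2\eta\}+\frac{\varepsilon(m,H)+6\Lambda}{\eta}.
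$$

*Proof.* Take one pair $(\alpha,\alpha')$ from (7), with mass $A$, and put $n=\lfloor A/H\rfloor$. The two vectors have disjoint supports and entries at most $H$.

Suppose $n\ge n_0(m)$. The vectors $n\alpha/A$ and $n\alpha'/A$ have entries in $[0,1]$ that sum to $n$. Each is therefore a convex combination of indicators of $n$-element subsets of its support. Convexity of $W$ and Lemma 9, rescaled to $D$, give

$$
\mathbb EW(\alpha,\alpha')\le(1+\varepsilon_m)\rho_m^2\ell^2A\,(N/n)^{2/m}\le(1+\varepsilon_m)(2H)^{2/m}\rho_m^2\ell^2\,(A+2N/m).
$$

Here we used $n\ge A/(2H)$ and $s^{1-2/m}\le s+2/m$. If $n<n_0(m)$, then $W(\alpha,\alpha')\le Hn_0(m)$. The final bound still holds for large $N$, because $N\ell^2\to\infty$.

On the other hand, a given $y_i$ has another point within distance $m^{-1/m}\rho_m\ell$ with probability at most $1/m$. Hence

$$
\mathbb E\,\mathcal C(P)\ge m^{-2/m}\rho_m^2\ell^2\Big(\mathbb E\sum_i(1-P_{ii})-N/m\Big).
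$$

Insert both estimates in (7). The three masses $A$ add up to $\sum_i[1-w_i]_+\le N$, and $m^{2/m}/\rho_m^2\le6$. We obtain

$$
\mathbb E\,\frac1N\sum_i\big(\min(1,w_i)-P_{ii}\big)\le\varepsilon(m,H)+6\Lambda,\tag{11}
$$

where $\varepsilon(m,H)=(1+\varepsilon_m)(2Hm)^{2/m}(1+6/m)-1+1/m$.

Every summand in (11) is non-negative. If $i$ is counted by $J$, then (8) gives $1-\eta<\widetilde x_i\le1-2P_{ii}+\kappa$. Since $\kappa\le\eta$, it follows that $P_{ii}<\eta$. So either $w_i<2\eta$, or the $i$-th summand exceeds $\eta$. ∎

## 5 Sequential Ensemble Transform

We now assemble these estimates for SET with the kernel of Section 3.1 and the tempering rule of Section 3.2.

### 5.1 A sufficient number of particles

**Theorem 11.** *Let Assumption 1 hold, with $d\ge2$ and $\xi\in(0,1)$. If $N\gg\sigma^{-(d-1)/2}$, then SET satisfies $\mathbb E|\widehat p-p_\star|\to0$.*

*Proof.* The marginal constraints give

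$$
|q_{k+1}-r_k|=\Big|\frac1N\sum_{i,j}P_{ij}\big(b(\widetilde x_{k+1,i})-b(x_{k,j})\big)\Big|\le\frac{\operatorname{Lip}(b)}N\sum_i\Delta_i.
$$

By (2), Proposition 5 applies conditionally with $R=C\sqrt{\beta_k}$. Together with Lemma 3, it yields

$$
\mathbb E_k|q_{k+1}-F_k(q_k)|\le CN^{-1/2}+C(\beta_k^{m/4}/N)^{1/d}.\tag{12}
$$

The $\beta_k$ increase geometrically and are at most $1+\sigma^{-2}$. Hence (5) gives

$$
\mathbb E|q_K-\mu_1(b)|\le C\log(1/\sigma)\,N^{-1/2}+C(N\sigma^{m/2})^{-1/d}\longrightarrow0.\qquad∎
$$

### 5.2 The matching lower bound

**Theorem 12 (Freezing of the mode weights).** *Let Assumption 1 hold, and run SET with*

$$
\log^2(1/\sigma)\ll N\ll\sigma^{-(d-1)/2}.
$$

*(a) If $d\ge4$, there is a constant $C$, depending only on $d,a,g,b$, such that for every $\xi\in(0,1)$,*

$$
\limsup_{\sigma\to0}\ \mathbb E\big|\widehat p-\tfrac12\big|\le C(1-\xi)^{1/(4d)}.
$$

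*(b) For every $\xi\in(0,1)$ and $\varepsilon>0$, there are $\eta>0$ and $d_0$, depending only on $a,\xi,\varepsilon$, such that if $d\ge d_0$ and $z_-\ge1-\eta$, then*

$$
\limsup_{\sigma\to0}\ \mathbb E\big|\widehat p-\tfrac12\big|\le\varepsilon.
$$

Since $p_\star>1/2$, the error stays bounded away from zero once $1-\xi$ in (a), or $\varepsilon$ in (b), is small enough. By first choosing $a$ large, it can be made arbitrarily close to $1/2$.

*Proof.* We divide the temperatures into three ranges.

*Early temperatures.* Let $k_1$ be the first index with $\beta_{k_1}\ge N^{2/m}$. Since $\sigma N^{2/m}\to0$, we have $k_1<K$ for small $\sigma$, and $\tau_{k_1}\le C\sigma^2N^{2/m}\to0$. By (1), $\mu_{\tau_{k_1}}(b)\to1/2$ uniformly over runs. Estimate (12) holds for every $N$. Summing it over $k<k_1$ and using (5) gives

$$
\mathbb E\big|q_{k_1}-\tfrac12\big|\le C\log(1/\sigma)\,N^{-1/2}+CN^{-1/(2d)}+o(1)\longrightarrow0.
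$$

*Intermediate temperatures.* For $k_1\le k<K$, put $e_k=N^{-1/2}+\beta_k^{-1/2}$. The sum of these numbers tends to zero uniformly over runs.

Let $G_k$ be the event that every $x_{k,i}$ is within $\kappa$ of $\{-1,1\}$. By (2), it fails with conditional probability at most $CN\exp(-cN^{2/m})\le Ce_k$. Given the past, the next temperature and the weights depend only on the $x_{k,i}$. So on $G_k$, Assumption 6 holds conditionally on the past and on these coordinates. Let $J_k$ be the corresponding value of $J$, with $J_k=0$ outside $G_k$.

Write $\bar q_k=N^{-1}\sum_ib(x_{k,i})$ and $f_k=r_k-\bar q_k$. On $G_k$, this is the quantity $f$ of Section 4.2. Equations (2) and (4) and Lemma 3 imply

$$
\mathbb E_k|\bar q_k-q_k|\le Ce_k,\qquad \mathbb E_k\operatorname{dist}\big(f_k,\ [0,a(\tau_{k+1}-\tau_k)]\big)\le Ce_k.\tag{13}
$$

The second inequality in (6) then gives $\mathbb E_k|q_{k+1}-q_k|\le\mathbb E_kJ_k+Ce_k$.

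Fix $\tau_\star\in(0,1)$, and call step $k$ *late* if $\tau_k\ge\tau_\star$. By Lemma 2, the first temperature that reaches $\tau_\star$ is at most $(1+h)\tau_\star+o(1)$. For steps that are not late, bound $J_k$ by the first inequality in (6) and use (13). The temperature increments telescope, leaving

$$
\mathbb E\big|q_K-\tfrac12\big|\le\frac{a(1+h)\tau_\star}{\theta_\star}+\mathbb E\sum_{k\text{ late}}J_k+o(1).\tag{14}
$$

*Late temperatures.* The product of the factors $1+t_k$ over late steps is at most $1/\tau_\star$. Thus the number of late steps is at most

$$
n_\star=1+\frac{\log(1/\tau_\star)}{\log(1+h_0)},\qquad\text{and}\qquad\sum_{k\text{ late}}t_k\le(1+h)\log(1/\tau_\star).\tag{15}
$$

At a late step, write $Z_i=Z(x_{k,i})$. By (2), (3) and Chebyshev's inequality, with conditional probability $1-o(1)$ the event $G_k$ holds together with

$$
\frac1N\sum_iZ_i\le a+1,\qquad\frac1N\sum_iZ_i^4\le C,\qquad\frac1N\sum_i|x_{k,i}-s_i|\le\frac{C\sigma}{\sqrt{\tau_\star}}.
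$$

Here $C$ does not depend on $\xi$. Since $n_\star$ is fixed, the exceptional events contribute $o(1)$ to (14).

Put $H=e^{h(a+1)}$. On the event above, Jensen's inequality shows that the empirical mean of $e^{-t_kZ}$ lies in $[1/H,1]$. Therefore

$$
e^{-hZ_i}\le w_i\le H,\qquad|w_i-1|\le Ht_k(Z_i+a+1),\qquad\Lambda=O(\sigma N^{2/m})=o(1).\tag{16}
$$

*Proof of (a).* It suffices to consider $\xi\ge1/2$. Then $h\le C\sqrt{1-\xi}$, and $H$ is bounded independently of $\xi$. By (16), $\omega\le Ct_k$. Proposition 8 and (15) give

$$
\mathbb E\sum_{k\text{ late}}J_k\le C\,\mathbb E\sum_{k\text{ late}}t_k^{1+\gamma}+o(1)\le Ch^\gamma\log(1/\tau_\star)+o(1),
$$

where $\gamma=1/(2d-1)$ and $C$ is independent of $\xi$. Choose $\tau_\star=1-\xi$. The upper limit of (14) is at most

$$
C(1-\xi)+C(1-\xi)^{1/(4d-2)}\log\frac1{1-\xi}\le C(1-\xi)^{1/(4d)}.
$$

*Proof of (b).* We will take $\eta<1/2$, so that $\theta_\star\ge1/4$. First choose $\tau_\star$ with $4a(1+h)\tau_\star\le\varepsilon/3$. This fixes $n_\star$ in terms of $a,\xi,\varepsilon$. By (16) and Markov's inequality,

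$$
\frac1N\#\{i:w_i<2\eta\}\le\frac{h(a+1)}{\log(1/(2\eta))}.
$$

Next choose $\eta$ so that the right side is at most $\varepsilon/(3n_\star)$. Finally choose $d_0\ge7$ so that $\varepsilon(m,H)/\eta\le\varepsilon/(3n_\star)$ for all $m\ge d_0-1$. Proposition 10 bounds the expected sum in (14) by $2\varepsilon/3+o(1)$, which completes the proof. ∎

**Remark 13.** The failure is caused by averaging the rows of the plan. Suppose instead that each new particle is drawn independently from its row, a variant already considered in [16]. The proof of Proposition 4 then applies unchanged, and $N\gg\log^2(1/\sigma)$ suffices.

## 6 Conclusions

Under the hypotheses of [14], consistency of SET cannot be upgraded to a sample size guarantee comparable to that of SMC, or even to that of importance sampling. In the two regimes of Theorem 12, the transition from frozen to correct mode weights occurs at $N$ of order $\sigma^{-(d-1)/2}$, with no logarithmic gap. Every uninformed coordinate multiplies this size by $\sigma^{-1/2}$, even though the kernel samples those coordinates exactly.

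These results do not conflict with the experiments in [14], which were not designed to test transfer between separated modes. We have used an exact within-mode sampler in place of the adaptive Metropolis kernels of that paper. We have not proved a lower bound for $d=2,3$, or for a centred basin boundary with $\xi=1/2$.
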